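# A short analysis of Picard maps for Metropolis Markov chains

Claude

*Autonomous unpublished manuscript*

## Summary

Grazzi & Zanella (2025) showed that a Random Walk Metropolis chain on $\mathbb R^d$ can be simulated exactly by a parallel Picard recursion, with a speedup of order $\sqrt d$ up to logarithms. Their main theorem bounds the probability that the recursion guesses a step incorrectly. Its proof uses nine lemmas and a tail bound for the largest eigenvalue of a Wishart matrix. We derive the theorem from one Gaussian computation and the expansion of a square. The assumptions are unchanged and the bound is stronger: the constant is smaller, and the additive term depending on the dimension disappears. The same computation gives their speedup theorem through a linear recursion, without restarts or concentration inequalities.

*Some key words:* Gradient-free sampling; Parallel computing; Picard iteration; Random Walk Metropolis.

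## 1. Introduction

### 1.1. Random Walk Metropolis

Random Walk Metropolis (RWM) samples from a density $\pi$ by proposing Gaussian moves and accepting or rejecting them. It needs only values of $\pi$ up to a constant, which makes it a standard choice when gradients cannot be computed. For smooth, strongly log-concave targets on $\mathbb R^d$ with a fixed condition number, it mixes from a suitable start in order $d$ steps, up to logarithms (Andrieu et al., 2024). All the random numbers can be drawn in advance, so the only sequential part of the algorithm is the string of accept–reject decisions.

### 1.2. Parallel simulation

Several methods use parallel processors to anticipate these decisions. Pre-fetching explores the tree of possible outcomes (Brockwell, 2006), possibly guided by a cheap predictor (Angelino et al., 2014). Fixed-point methods guess a whole trajectory and correct it repeatedly. They have been analysed for Langevin algorithms by Anari et al. (2024) and for discrete single-site dynamics by Liu & Yin (2022).

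The closest work is Grazzi & Zanella (2025), hereafter GZ. They introduced the Online Picard algorithm for Metropolis chains and established the two theorems revisited here. We know of no other proofs of these theorems. From GZ we keep the one-step bound on the probability that two decisions differ, which we reprove, and the idea of a square-root recursion for that probability.

Three other ideas have precedents. The dependence of rejection on the current state underlies the Wasserstein bounds of Eberle (2014), and truncated distances were used for Metropolis chains by Hairer et al. (2014). Liu & Yin (2022) obtain exact convergence of a fixed-point iteration from Lipschitz bounds on disagreement probabilities. Exponential weights in time are a classical tool for Picard iterations (Bielecki, 1956).

### 1.3. Outline and main results

Section 2 recalls the algorithm. Section 3 states our versions of the two theorems, checks that they imply the original ones, and compares the arguments. Theorem 1 bounds the probability of an incorrect guess, and Theorem 2 bounds the number of parallel iterations. Section 4 discusses extensions. The proofs are in the appendix and use no result from the works cited. The entire proof of Theorem 1 is in §A.1 and §A.2.

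## 2. Sampling with Picard maps

### 2.1. The Online Picard algorithm

Let $W_0,W_1,\dots$ be independent and identically distributed innovations, and let

$$
X_0=x_0,\qquad X_{i+1}=X_i+f(X_i,W_i). \tag{1}
$$

Fix a number $K\ge1$ of processors and any initial guess $(X^{(0)}_i)_{i\ge0}$ with $X_0^{(0)}=x_0$. We take $x_0$ and the guess to be deterministic. Random choices independent of the innovations are covered by conditioning. All sums over $\ell$ are restricted to $\ell\ge0$.

After $j$ parallel iterations the algorithm holds a trajectory $X^{(j)}$ and a number $L^{(j)}$ of verified steps, with $L^{(0)}=0$. It updates them by

$$
X_i^{(j+1)}=x_0+\sum_{\ell<\min(i,\,L^{(j)}+K)}f(X_\ell^{(j)},W_\ell), \tag{2}
$$

$$
L^{(j+1)}=\min\{\ell: E_\ell^{(j)}\text{ occurs}\}, \tag{3}
$$

where

$$
E_\ell^{(j)}=\{\ell\ge L^{(j)}+K\}\cup\{f(X_\ell^{(j)},W_\ell)\ne f(X_\ell,W_\ell)\}
$$

is the event that step $\ell$ has not been reached or is guessed incorrectly.

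### 2.2. The error of an iterate

By (1) and (2),

$$
X_i^{(j+1)}-X_i=\sum_{\ell<i}\Delta_\ell^{(j)},\qquad
\Delta_\ell^{(j)}=\mathbf 1(\ell<L^{(j)}+K)\,f(X_\ell^{(j)},W_\ell)-f(X_\ell,W_\ell). \tag{4}
$$

The term $\Delta_\ell^{(j)}$ vanishes outside $E_\ell^{(j)}$. Hence $X^{(j)}_i=X_i$ for all $j$ and all $i\le L^{(j)}$.

It follows that only $K$ summands in (2) need to be evaluated, and that (2) is recursion (3) of GZ. It also follows that $L^{(j+1)}$ is unchanged if $X_\ell$ is replaced by the computable $X^{(j+1)}_\ell$ in the definition of $E_\ell^{(j)}$. Thus (3) agrees with the first two expressions in equation (4) of GZ. Their third expression can take one more iteration to verify a step. Our results hold for that rule too; see §B.1.

## 3. Complexity results

### 3.1. Assumption on the target

Both assumptions below are those of GZ. Convexity is not required.

**Assumption 1.** The target is $\pi\propto e^{-V}$ on $\mathbb R^d$, with $V$ twice differentiable. There are $L>0$, $\gamma\ge0$ and a matrix $M$ with $\operatorname{Tr}(M)\le\gamma L^{3/2}d^{1/2}$ such that, for all $x,y,z\in\mathbb R^d$,

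$$
|z^\top\nabla^2V(x)z|\le L\|z\|^2,\qquad
|z^\top\{\nabla^2V(x)-\nabla^2V(y)\}z|\le\|x-y\|\,z^\top Mz .
$$

### 3.2. The Metropolis kernel

**Assumption 2.** The innovation is $W=(Z,U)$, where $Z\sim\mathcal N(0,\xi^2I_d)$ and $U\sim\mathrm{Unif}([0,1])$ are independent, and $\xi=h/\sqrt{Ld}$ for some $h>0$. The increment is

$$
f(x,W)=Z\,\mathbf 1\big(U\le e^{-\{V(x+Z)-V(x)\}}\big).
$$

The parameters enter the bounds through

$$
\kappa=h^2\Big(\sqrt{2/\pi}+h\gamma/2\Big).
$$

The constant of GZ is $c_0=15\kappa^2$.

### 3.3. Main results

**Theorem 1 (Probability of an incorrect guess).** *Let Assumptions 1–2 hold. For every $x_0$, $w_0$, $j\ge0$ and $0\le i\le\min(d,K)$, with the convention $0^0=1$,*

$$
\mathbb P\big(f(X_i^{(j)},W_i)\ne f(X_i,W_i)\mid X_0=x_0,W_0=w_0\big)
\le\Big(9\kappa^2\frac id\Big)^{1-2^{-j}}
\le 9\kappa^2\frac id+2^{-j}. \tag{5}
$$

**Remark 1.** Theorem 1 of GZ bounds the same probability, over the same range, by $15\kappa^2i/d+\tfrac53e^{-3d/2}+2^{-j}$. It therefore follows from (5). Moreover, the first bound in (5) is within a factor $e$ of its limit once $2^j\ge\log\{d/(9\kappa^2i)\}$. For fixed $\kappa$ this takes order $\log\log d$ iterations.

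**Theorem 2 (Number of parallel iterations).** *Let Assumptions 1–2 hold and let $K\le\sqrt d/(9\kappa)$. For all integers $N,j\ge0$,*

$$
\mathbb P(L^{(j)}\le N)\le(20K)^{1+N/K}e^{-j}.
$$

*In particular, for $\epsilon\in(0,1)$, we have $\mathbb P(L^{(j)}>N)\ge1-\epsilon$ whenever*

$$
j\ge(1+N/K)\log(20K)+\log(1/\epsilon). \tag{6}
$$

**Remark 2.** Theorem 2 of GZ assumes $h\ge1$ and $K\le\sqrt{d/(8c_0)}$, under the standing convention $K\le N$ of their §2.2. These conditions give $K\le\sqrt d/(9\kappa)$ and $d\ge240K^2/\pi\ge20K$. The right-hand side of (6) is then at most

$$
\log(d)\{2N/K+\log(1/\epsilon)\}\le\log(d)\max\{4N/K,\,2\log(1/\epsilon)\},
$$

which is their iteration count. The convention $K\le N$ is necessary for that count, as shown in §B.2, whereas (6) applies to every $N$.

**Corollary 1 (Parallel round complexity).** *In the setting of Theorem 2, suppose that the law of $X_N$ is within $\eta$ of $\pi$ in total variation. If $j$ satisfies (6), then the law of $X_N^{(j)}$ is within $\eta+\epsilon$ of $\pi$.*

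Taking $N$ to be the mixing time from Andrieu et al. (2024), as GZ do, recovers their Corollary 2.

### 3.4. Contraction of the Picard map: comparison with the original proofs

The error (4) is a sum of Gaussian proposals with coefficients in $\{-1,0,1\}$. The difficulty in Theorem 1 is that the coefficients depend on the proposals. GZ allow this dependence to be arbitrary, so they need the largest eigenvalue of the Gram matrix of the proposals. They bound it by a Wishart tail inequality, truncate, and integrate the tail. The truncation leaves an additive term in the recursion, which they handle by a fixed-point argument.

Two observations remove these steps. First, each partial sum is determined before the next proposal is drawn. When the square is expanded, the cross term therefore involves only a one-dimensional Gaussian. Second, the one-step bound on an incorrect decision is a sum of homogeneous functions of the proposal. Weighting it by $\|Z\|^2$ costs an explicit factor, which controls the diagonal term without truncation. The resulting recursion, $u_{j+1}\le\sqrt{bu_j}$, is solved by inspection.

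For Theorem 2, GZ combine Theorem 1 with a union bound, restart the analysis at random times, and apply stochastic domination and Hoeffding's inequality. We use instead that the increments, although discontinuous, are Lipschitz in mean. Lemma 1 below gives

$$
\mathbb E\|f(x,W)-f(y,W)\|\le\kappa\sqrt{3/d}\,\|x-y\|.
$$

On windows whose length is a small multiple of $\sqrt d/\kappa$, the Picard map thus contracts linearly in mean. Theorem 2 follows without appeal to Theorem 1.

## 4. Extensions

The Hessian-Lipschitz condition is used once, to bound a Taylor remainder. Both theorems hold for any target that satisfies the conclusion of Lemma 1, so weaker assumptions need only be checked on a single step.

Our argument relies on the independence of successive proposals. It does not directly cover the Metropolis within Gibbs extension in GZ, where the directions come from a common random orthonormal basis. We also do not study the bias of their approximate algorithm.

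## Appendix A. Proofs of the main results

### A.1. The key lemma

Define the truncated distance

$$
\rho(x,y)=\min\Big\{1,\ \frac{\kappa}{\xi d}\|x-y\|\Big\}.
$$

**Lemma 1.** *Under Assumptions 1–2, for all $x,y\in\mathbb R^d$, the difference $\Delta=f(x,W)-f(y,W)$ satisfies*

$$
\mathbb P(\Delta\ne0)\le\rho(x,y),\qquad
\mathbb E\|\Delta\|^2\le3d\xi^2\rho(x,y),\qquad
\mathbb E\|\Delta\|\le\xi\sqrt{3d}\,\rho(x,y).
$$

*Proof.* Let $g(z)=V(x+z)-V(y+z)$. Given $Z=z$, the two decisions differ only if $U$ falls between the two acceptance probabilities. Since $t\mapsto\min(1,e^{-t})$ is $1$-Lipschitz, Taylor's theorem gives

$$
\mathbb P(\Delta\ne0\mid Z=z)\le|g(z)-g(0)|
\le|\langle\nabla g(0),z\rangle|+\tfrac12\|x-y\|\,z^\top Mz=:\varphi(z).
$$

As $\|\nabla g(0)\|\le L\|x-y\|$ and $h^2=\xi^2Ld$,

$$
\mathbb E\varphi(Z)\le\Big(\xi L\sqrt{2/\pi}+\tfrac12\xi^2\operatorname{Tr}(M)\Big)\|x-y\|\le\frac{\kappa}{\xi d}\|x-y\|.
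$$

This proves the first bound.

If $\psi\ge0$ is positively homogeneous of degree $q\ge0$, then $\mathbb E[\|Z\|^2\psi(Z)]=(d+q)\xi^2\,\mathbb E\psi(Z)$. In polar coordinates, this is the integration by parts

$$
\int_0^\infty r^{d+q+1}e^{-r^2/(2\xi^2)}\,\mathrm dr=(d+q)\xi^2\int_0^\infty r^{d+q-1}e^{-r^2/(2\xi^2)}\,\mathrm dr .
$$

The two terms of $\varphi$ have degrees $1$ and $2$, and $d+2\le3d$. Since $\Delta\in\{0,\pm Z\}$,

$$
\mathbb E\|\Delta\|^2\le\min\big\{\mathbb E\|Z\|^2,\ \mathbb E[\|Z\|^2\varphi(Z)]\big\}
\le3d\xi^2\min\{1,\mathbb E\varphi(Z)\}\le3d\xi^2\rho(x,y).
$$

The third bound follows from the first two by the Cauchy–Schwarz inequality. $\square$

### A.2. Proof of Theorem 1

Fix $i\le\min(d,K)$ and hold $W_0=w_0$ fixed throughout. For indices up to $K$, the cut-off in (2) is inactive. By induction on $j$, for $\ell\le i$ the point $X_\ell^{(j)}$ is therefore a function of $W_0,\dots,W_{\ell-1}$, as is $X_\ell$. Set

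$$
u_j=\max_{\ell\le i}\mathbb E\rho(X_\ell^{(j)},X_\ell).
$$

For a given $j$, write

$$
\Delta_\ell=f(X_\ell^{(j)},W_\ell)-f(X_\ell,W_\ell),\qquad
D_\ell=X_\ell^{(j+1)}-X_\ell,\qquad
m=\max_{\ell\le i}\big(\mathbb E\|D_\ell\|^2\big)^{1/2}.
$$

Then $D_0=\Delta_0=0$ and $D_{\ell+1}=D_\ell+\Delta_\ell$ for $\ell<i$. Also $m<\infty$, because $\Delta_\ell\in\{0,\pm Z_\ell\}$. For $1\le\ell\le i$, Lemma 1 applied conditionally on $W_0,\dots,W_{\ell-1}$ gives

$$
\mathbb P(\Delta_\ell\ne0)\le u_j,\qquad \mathbb E\|\Delta_\ell\|^2\le3d\xi^2u_j .
$$

In particular, the probability in (5) is at most $u_j$.

Since $Z_\ell$ is independent of $D_\ell$, we have $\mathbb E\langle D_\ell,Z_\ell\rangle^2=\xi^2\,\mathbb E\|D_\ell\|^2\le\xi^2m^2$. Expanding the square and applying the Cauchy–Schwarz inequality,

$$
\begin{aligned}
\mathbb E\|D_{\ell+1}\|^2-\mathbb E\|D_\ell\|^2
&\le2\,\mathbb E\big[|\langle D_\ell,Z_\ell\rangle|\,\mathbf 1(\Delta_\ell\ne0)\big]+\mathbb E\|\Delta_\ell\|^2\\
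&\le2\xi m\sqrt{u_j}+3d\xi^2u_j .
\end{aligned}
$$

Put $t=\xi\sqrt{i\,d\,u_j}$. Summing at most $i$ of these inequalities and using $i\le\sqrt{id}$, we get $m^2\le2tm+3t^2$, so $m\le3t$. Therefore

$$
u_{j+1}\le\frac{\kappa m}{\xi d}\le\sqrt{b\,u_j},\qquad b=9\kappa^2\frac id .
$$

As $u_0\le1$, induction gives $u_j\le b^{1-2^{-j}}$. This is at most $b+2^{-j}$ by the weighted arithmetic–geometric mean inequality. $\square$

### A.3. Proof of Theorem 2

Let $\mathcal F_i=\sigma(W_0,\dots,W_{i-1})$. By (3),

$$
\{i\ge L^{(j+1)}+K\}=\bigcup_{\ell\le i-K}E_\ell^{(j)}. \tag{A1}
$$

For all $i$ and $j$, both $X_i^{(j)}$ and $\{i\ge L^{(j)}+K\}$ are $\mathcal F_i$-measurable. This is clear for $j=0$. If it holds for $j$, then $E_\ell^{(j)}\in\mathcal F_{\ell+1}$, and (2) and (A1) give it for $j+1$.

We treat a step that has not been reached as being at the maximal distance $1$. Define

$$
R_i^{(j)}=\max\big\{\mathbf 1(i\ge L^{(j)}+K),\ \rho(X_i^{(j)},X_i)\big\},\qquad a_i^{(j)}=\mathbb E R_i^{(j)}.
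$$

Condition on $\mathcal F_\ell$. Use Lemma 1 if $\ell<L^{(j)}+K$, and use $R_\ell^{(j)}=1$ and $\mathbb E\|Z_\ell\|\le\xi\sqrt d$ otherwise. This gives

$$
\mathbb P(E_\ell^{(j)})\le a_\ell^{(j)},\qquad
\mathbb E\|\Delta_\ell^{(j)}\|\le\xi\sqrt{3d}\,a_\ell^{(j)}.
$$

Next, for every realization of the innovations,

$$
R_i^{(j+1)}\le\sum_{\ell\le i-K}\mathbf 1(E_\ell^{(j)})+\frac{\kappa}{\xi d}\sum_{i-K<\ell<i}\|\Delta_\ell^{(j)}\|. \tag{A2}
$$

If the first sum is nonzero, this holds because $R_i^{(j+1)}\le1$. Otherwise $i<L^{(j+1)}+K$ by (A1), and $\Delta_\ell^{(j)}=0$ for $\ell\le i-K$, so it follows from (4).

Taking expectations in (A2) and using $\kappa\sqrt{3/d}\le\sqrt3/(9K)\le1/(5K)$, we obtain

$$
a_i^{(j+1)}\le\sum_{\ell\le i-K}a_\ell^{(j)}+\frac1{5K}\sum_{i-K<\ell<i}a_\ell^{(j)}. \tag{A3}
$$

We claim that $a_i^{(j)}\le(20K)^{i/K}e^{-j}$ for all $i$. This holds for $j=0$. If it holds for $j$, group the first sum in (A3) into blocks of $K$ terms to get

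$$
\frac{a_i^{(j+1)}}{(20K)^{i/K}e^{-j}}\le K\sum_{n\ge1}(20K)^{-n}+\frac15\le\frac1{19}+\frac15<\frac1e .
$$

This proves the claim. Finally, $L^{(j)}\le N$ implies $R_{N+K}^{(j)}=1$, so

$$
\mathbb P(L^{(j)}\le N)\le a_{N+K}^{(j)}\le(20K)^{1+N/K}e^{-j}.\qquad\square
$$

### A.4. Proof of Corollary 1

By §2.2, $X_N^{(j)}=X_N$ on $\{L^{(j)}>N\}$. This event has probability at least $1-\epsilon$, so the two laws are within $\epsilon$ in total variation. The triangle inequality completes the proof. $\square$

## Appendix B. Two conventions

### B.1. Verifying positions instead of increments

The third expression in equation (4) of GZ replaces (3) by

$$
L^{(j+1)}=\max\{i\le L^{(j)}+K: X_\ell^{(j)}=X_\ell\text{ for all }\ell\le i\}.
$$

The proof of Theorem 1 does not use (3), so it is unaffected.

For Theorem 2, equation (4) again shows that $X^{(j)}$ agrees with $X$ up to $L^{(j)}$. Hence $L^{(j)}$ is nondecreasing in $j$. For $n\ge0$,

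$$
\{L^{(j+1)}>n\}=\{n<L^{(j)}+K\}\cap\{X_\ell^{(j)}=X_\ell\text{ for all }\ell\le n+1\},
$$

which replaces (A1) in the measurability argument.

Suppose that $j\ge1$ and that none of the events $E_\ell^{(j-1)}$ with $\ell\le n$ occurs. Then $n<L^{(j-1)}+K\le L^{(j)}+K$, and $X^{(j)}$ agrees with $X$ up to $n+1$. Thus $L^{(j+1)}>n$ and $\Delta_\ell^{(j)}=0$ for $\ell\le n$.

Taking $n=i-K$ shows that (A2) and (A3) hold with $j-1$ in place of $j$ in their first sums. Here $E_\ell^{(-1)}$ is the sure event and $a_\ell^{(-1)}=1$. The induction closes with the same bound, because $e/19+1/5<1/e$.

### B.2. The condition $K\le N$

For an arbitrary initial guess, the iteration count of GZ quoted in Remark 2 can fail when $N<K$. Take $V(x)=\|x\|^2/2$, $L=h=1$, $\gamma=0$ and $N=1$. Take $K=\lceil4\log d\rceil$, with $d$ large enough that $K\le\sqrt{d/(8c_0)}$, and $\epsilon=\exp\{-1/(2\log d)\}$. The count is then $j=1$.

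Let $x_0=sv$ and $X_1^{(0)}=-sv$ for a unit vector $v$. A proposal $Z$ from $x$ is accepted exactly when $\langle x,Z\rangle+\|Z\|^2/2\le-\log U$. We have $\|X_1-sv\|\le\|Z_0\|$ and, almost surely, $\langle v,Z_1\rangle\ne0$. For all large $s$, the proposal $Z_1$ is therefore accepted from exactly one of $X_1$ and $X_1^{(0)}$. Hence $\mathbb P(L^{(1)}>1)\to0$ as $s\to\infty$, although $1-\epsilon>0$.
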